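\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bayes-Optimal Fair Classification with Any Number of Groups\\ and Bilinear Disparity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, Jiang, Cheng and Dobriban showed that, under one linear disparity constraint, the fair Bayes-optimal classifier is a thresholding rule whose parameter solves a monotone scalar equation and can be found by bisection. We extend both conclusions to many constraints, without density assumptions.

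When the largest gap among any number of groups is constrained, we give the optimal classifier explicitly, again through one monotone equation. Each individual's acceptance probability is then monotone in the tolerance. Among seminorms that measure deviation from demographic parity, only multiples of the largest gap have this property.

Bisection nevertheless extends to all systems of bilinear constraints, including multi-group equalized odds. For parity constraints, $C\log(1/\ep)$ cost-sensitive fits yield a classifier that meets every constraint exactly and has excess risk at most $\ep$. The constant $C$ is universal: it does not depend, even logarithmically, on the number of groups, the number of constraints, the tolerances or the distribution. A matching lower bound holds already for one constraint.
\end{abstract}

\section{Introduction}

Classifiers used in lending, hiring and medicine are often required to treat protected groups similarly. The most accurate classifier meeting such a requirement is called \emph{fair Bayes-optimal}. A realistic requirement compares many groups, often by several criteria, and so consists of many constraints.

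Thresholding descriptions of optimal fair classifiers go back to \cite{HPS,CD,MW}. Zeng, Jiang, Cheng and Dobriban \cite{ZJCD} gave an explicit solution for any single linear disparity measure and any tolerance. Their main theorem reduces the problem to inverting a monotone function of one variable. Their pre-, in- and post-processing methods therefore need only a bisection, with one unconstrained fit per step. They leave open approximate fairness for more than two groups. They also name the loss of monotonicity, and the need to solve coupled nonlinear equations, as obstacles to efficient methods for several groups and for equalized odds \cite[Sections 4.3.2, 4.3.3 and B.2]{ZJCD}.

For $K$ linear constraints, the optimum is known to threshold a linear combination of scores \cite{CKL,XZ,HZ,YHC,Zhang}. These results include attribute-blind prediction, and \cite{XZ,Zhang} allow multi-class labels. The coefficients, however, are left to a search or a dual program in about $K$ variables. Reductions to cost-sensitive classification approximate the solution with polynomially many fits in $1/\ep$, and allow a small violation of the constraints \cite{Agarwal,Zhang}. The ellipsoid-based reduction of \cite{Nara} is logarithmic in $1/\ep$, but polynomial in the numbers of groups and constraints. Table~\ref{tab} gives an overview.

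\begin{table}[t]
\centering\small
\caption{Comparison with earlier work, for $m$ groups, $K$ constraints and accuracy $\ep$. Rows two to four also cover attribute-blind problems with several constraints, which this work does not.}\label{tab}
\begin{tabular}{llll}
\hline
Reference & Constraints & Solution given by & Number of fits\\\hline
\cite{ZJCD} & one linear & one monotone equation & one bisection\\
\cite{CKL,XZ,HZ,YHC} & $K$ linear & about $K$ multipliers & --\\
\cite{Agarwal,Zhang} & $K$ linear & saddle-point iteration & polynomial in $1/\ep$\\
\cite{Nara} & $K$ convex & ellipsoid method & $\mathrm{poly}(m,K)\log(1/\ep)$\\\hline
Theorem \ref{thm:form} & all pairwise gaps & one monotone equation & --\\
Theorems \ref{thm:main}, \ref{thm:lower} & one linear or $K$ bilinear & simultaneous bisection & $\Theta(\log(1/\ep))$\\\hline
\end{tabular}
\end{table}

Related questions arise in optimization. Separable convex programs can be solved by successively finer piecewise linear approximations \cite{HS}. For sums of convex functions of total dimension $D$, Dong et al.\ \cite{Dong} use $O(D\log(D/\ep))$ subgradient calls, each to one summand and chosen after the previous answer. A fit, in contrast, queries every group at once, and we bound the number of successive fits.

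Our contributions are the following.
\begin{enumerate}
\item \textbf{Explicit form for any number of groups.} Theorem~\ref{thm:form} solves the problem with all pairwise gaps constrained, for any linear statistic, tolerance and distribution. The main theorem of \cite{ZJCD} is the two-group case. Theorem~\ref{thm:only} shows that its monotone structure extends to no other seminorm of the selection rates that vanishes exactly at parity.
\item \textbf{Any number of bilinear constraints at the cost of one.} Our main result, Theorem~\ref{thm:main}, reaches the optimum to accuracy $\ep$ with $O(\log(1/\ep))$ fits and no constraint violation. The constant is universal, and exact parity is allowed.
\item \textbf{Optimality.} Theorem~\ref{thm:lower} shows that this order is necessary for deterministic procedures, even for demographic parity between two groups.
\end{enumerate}

\textbf{Paper organization.} Sections~\ref{sec:pre} and~\ref{sec:planar} describe the problem and the systems of constraints that we treat. Section~\ref{sec:main} states the theorems, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:dis} discusses limitations. Proofs are in the appendix.

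\section{Classification with a Multi-class Protected Attribute}\label{sec:pre}

Let $X$ be the features, $A$ a protected attribute with finitely many values, and $Y\in\{0,1\}$ the label. The classifier observes $U\in\cU$, which is $(X,A)$ in the attribute-aware setting and $X$ in the attribute-blind setting.

\textbf{Notation and conventions.} We write $\eta(U)=\PP(Y=1\mid U)$, $p_a=\PP(A=a)$ and $p_{a,y}=\PP(A=a,Y=y)$, and usually omit the argument $U$. Indicators are denoted by $I(\cdot)$, and $\E[\,\cdot\,;B]$ is the expectation restricted to $U\in B$.

\subsection{Preliminaries}

A classifier is a measurable $f:\cU\to[0,1]$, giving the probability of predicting $\widehat Y=1$. Its complement is $1-f$. Its misclassification error is
\[
R(f)=\E\eta-\E[(2\eta-1)f].
\]

\begin{definition}[Linear and bilinear disparity \cite{ZJCD}]
A disparity measure is \emph{linear} if $\Dis(f)=\E[wf]$ for an integrable weight $w$. It is \emph{bilinear} if moreover $U=(X,A)$ and $w=s_a\eta+b_a$ on each group $\{A=a\}$.
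\end{definition}

Differences between selection rates, true positive rates or false positive rates of groups are bilinear. They are also \emph{parity measures}, by which we mean that they vanish on constant classifiers.

\begin{definition}[Fair Bayes-optimal classifier]
Given measures $\Dis_1,\dots,\Dis_K$ and tolerances $\delta_k\ge0$, call $f$ \emph{fair} if $|\Dis_k(f)|\le\delta_k$ for all $k$. Let $R^\star$ be the infimum of $R$ over fair classifiers. A fair classifier attaining it is \emph{fair Bayes-optimal}.
\end{definition}

For $K=1$, and when ties have probability zero, the solution of \cite[Section 4.1]{ZJCD} is
\begin{equation}\label{eq:old}
f_t=I\big(\eta>\tfrac12+\tfrac t2w\big),
\end{equation}
where $t$ is the number of least absolute value with $|\Dis(f_t)|\le\delta$. The function $t\mapsto\Dis(f_t)$ is non-increasing.

\section{Neyman--Pearson Rules and Planar Systems}\label{sec:planar}

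\subsection{Planar Systems of Constraints}

One linear constraint and many bilinear constraints share the following structure.

\begin{definition}[Planar system]
Put $w_0=2\eta-1$. Linear measures with weights $w_1,\dots,w_K$ form a \emph{planar system} if there are a measurable partition of $\cU$ into \emph{cells} $\cU_1,\dots,\cU_m$, an integrable $\phi:\cU\to\R^2$, and vectors $v_{k,a}\in\R^2$ such that $w_k=\ip{v_{k,a}}{\phi}$ on $\cU_a$, for all $a$ and all $0\le k\le K$.
\end{definition}

A single linear measure, attribute-aware or not, is planar with one cell and $\phi=(2\eta-1,w)$. Any family of bilinear measures is planar, with the groups as cells and $\phi=(1,\eta)$. For overlapping groups defined by several observed attributes, take $A$ to be the vector of these attributes.

Define the \emph{moments} of $f$ by $z_a(f)=\E[(2f-1)\phi;\cU_a]\in\R^2$. Then
\begin{equation}\label{eq:affine}
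\E[w_kf]=\frac12\sum_a\ip{v_{k,a}}{z_a(f)+z_a(1)}.
\end{equation}
Thus the risk and all disparities are affine functions of the moments. We regard $v_{k,a}$, $z_a(1)$ and $\delta_k$ as given. For the usual bilinear measures, the first two are determined by the numbers $p_{a,y}$.

\subsection{Neyman--Pearson Rules and Fits}

\begin{definition}[Fit]
A \emph{fit} takes directions $\theta_1,\dots,\theta_m\in\R^2$. It returns a classifier that, on $\cU_a$, equals $1$ where $\ip{\theta_a}{\phi}>0$ and $0$ where $\ip{\theta_a}{\phi}<0$, together with its moments. Ties may be resolved arbitrarily.
\end{definition}

The returned Neyman--Pearson rule maximizes $\ip{\theta_a}{z_a(f)}$ over $f$ for each $a$. The rules \eqref{eq:old} are of this kind. For bilinear measures, a fit is one unconstrained cost-sensitive classification with group-specific costs, followed by evaluation of the group-wise confusion matrices. This is the population version of one bisection step in \cite{ZJCD}.

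\section{Fair Bayes-Optimal Classifiers under Many Constraints}\label{sec:main}

\subsection{Explicit Form for Any Number of Groups}

Fix cells $\cU_1,\dots,\cU_m$ and an integrable $w$, and let $r_a(f)=\E[wf;\cU_a]$. We first consider the constraints
\begin{equation}\label{eq:range}
|r_a(f)-r_{a'}(f)|\le\delta\quad\text{for all }a,a'.
\end{equation}
When the cells are the groups, the choices $w=1/p_a$, $w=\eta/p_{a,1}$ and $w=(1-\eta)/p_{a,0}$ give demographic parity, equality of opportunity and predictive equality. Every single linear constraint has the form \eqref{eq:range} with $m=2$: change the sign of its weight on one cell.

On $\{w\neq0\}$ let $\beta=(2\eta-1)/w$, and let $\nu_a$ be the measure $|w|\,d\PP$ on $\cU_a$. The statistic $r_a$ ranges between $\underline r_a=\E[\min(w,0);\cU_a]$ and $\overline r_a=\E[\max(w,0);\cU_a]$. Define the non-increasing quantile function
\[
q_a(\rho)=\inf\{t\in\R:\nu_a(\beta>t)\le\rho-\underline r_a\}\in[-\infty,\infty],\qquad\rho\in\R.
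\]
For $\rho\in[\underline r_a,\overline r_a]$, put $t=q_a(\rho)$ and, with $0/0=0$,
\[
u_{a,\rho}=I(\beta>t)+\frac{\rho-\underline r_a-\nu_a(\beta>t)}{\nu_a(\beta=t)}\,I(\beta=t),\qquad
f_{a,\rho}=\begin{cases}u_{a,\rho},&w>0,\\1-u_{a,\rho},&w<0,\\I(\eta>1/2),&w=0.\end{cases}
\]
For finite $t$, this is the rule \eqref{eq:old} with ties randomized so that $r_a=\rho$.

A classifier satisfies \eqref{eq:range} exactly when all $r_a$ lie in some window $[\gamma,\gamma+\delta]$, a reformulation also used in \cite{XZ}. We show that the best window can be located explicitly. Let $\gamma_-=\max_a\underline r_a-\delta$ and $\gamma_+=\min_a\overline r_a$, so that $\gamma_-\le0\le\gamma_+$. For $\gamma\in(\gamma_-,\gamma_+)$, set
\[
S_\delta(\gamma)=\sum_{a=1}^m\Big[\max\{q_a(\gamma+\delta),0\}+\min\{q_a(\gamma),0\}\Big].
\]
This function is finite and non-increasing. It changes sign at
\[
\gamma(\delta)=\sup\big(\{\gamma_-\}\cup\{\gamma\in(\gamma_-,\gamma_+):S_\delta(\gamma)>0\}\big),
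\]
unless that point is an endpoint. Call a family $(f_\delta)_{\delta\ge0}$ \emph{nested} if $\delta\mapsto f_\delta(u)$ is monotone for every $u\in\cU$.

\begin{theorem}[Form of fair Bayes-optimal classifiers for $m$ groups]\label{thm:form}
For any distribution and any $\delta\ge0$, let $\rho_a(\delta)$ be the point of $[\gamma(\delta),\gamma(\delta)+\delta]$ nearest to $\rho_a^0=\underline r_a+\nu_a(\beta>0)$. Then the classifier $f^\star_\delta$ that equals $f_{a,\rho_a(\delta)}$ on $\cU_a$ is fair Bayes-optimal under \eqref{eq:range}. The family $(f^\star_\delta)_{\delta\ge0}$ is nested.
\end{theorem}

Here $\rho^0_a$ is the value of $r_a$ at an unconstrained Bayes classifier. Groups whose value lies inside the window are left alone, and the others are moved to its nearer end. In the bilinear case, if $t_a=q_a(\rho_a(\delta))$ is finite, group $a$ uses the rule $I\big((2-s_at_a)\eta>1+b_at_a\big)$ away from ties.

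Nestedness means that tightening the tolerance never undoes a change made at a looser tolerance. It holds for \eqref{eq:old}, and it singles out the largest gap.

\begin{theorem}[Only the largest gap has nested solutions]\label{thm:only}
Let $U=(X,A)$, with $m\ge3$ groups, and let $r(f)\in\R^m$ be the vector of group-wise selection rates. Let $N$ be a seminorm on $\R^m$ that vanishes exactly on constant vectors. The problems $\min\{R(f):N(r(f))\le\delta\}$ have a nested family of solutions for every distribution if and only if $N(r)$ is a positive multiple of $\max_ar_a-\min_ar_a$.
\end{theorem}

For instance, nestedness fails for the standard deviation of the rates, and for their largest deviation from their unweighted average.

\subsection{Arbitrary Systems of Bilinear Constraints}

With several criteria, even the thresholding form can fail.

\begin{example}[Equalized odds]\label{ex}
Let $\eta$ be uniform on $[0,1]$ in group $1$ and on $[1/4,3/4]$ in group $0$. Consider rules $I(\eta>\kappa_a)$ with selection rates $r_a$, and put $y_1=r_1(1-r_1)$ and $y_0=r_0(1-r_0)/2$. In group $a$, the true and false positive rates are $r_a\pm y_a$ and the error is $1/2-y_a$. Equalized odds with tolerance $\delta$ says that $|r_1-r_0|+|y_1-y_0|\le\delta$. Since $|y_1-2y_0|\le|r_1-r_0|$, this forces $y_0\le\delta$ and $y_1\le2\delta$. The error is therefore at least $1/2-2\delta$.

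Now use $I(\eta>1/2)$ in group $0$, and the average of this rule and a fair coin in group $1$. Both groups have rates $5/8$ and $3/8$, and the error is $3/8$. So for $\delta<1/16$ no rule $I(\eta>\kappa_a)$ is optimal.
\end{example}

The need for mixtures at $\delta=0$ was already seen in \cite{HPS}. The example shows that the thresholding form stated for all $\delta>0$ in \cite[Section 4.3.2]{ZJCD} requires a further hypothesis. Our main theorem shows that, once mixtures are allowed, the efficiency of bisection is retained for every planar system.

\begin{theorem}[Many constraints at the cost of one bisection]\label{thm:main}
There are a universal constant $C$ and a deterministic procedure with the following property. Consider any distribution, planar system and tolerances, and any $c\in(0,1/2]$ such that the constant classifier $c$ is fair. For every $\ep\in(0,1)$, the procedure uses at most
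\[
C\log\frac1{c\,\ep}
\]
fits and returns a classifier $g$ such that
\[
|\Dis_k(g)|\le\delta_k\ \text{ for all }k,\qquad R(g)-R^\star\le\ep\,\big(R(c)-R^\star\big)\le\ep .
\]
On each cell, $g$ is a mixture of at most three rules, each a fitted rule or the complement of one.
\end{theorem}

For parity measures we may take $c=1/2$ at all tolerances, including zero. The procedure then keeps a fraction $1-\ep$ of the best fair advantage over coin flipping, however small that advantage is. For other measures with positive tolerances, $c=\min\{1/2,\min_k\delta_k/|\Dis_k(1)|\}$ works. No bound on Lagrange multipliers or on group probabilities is needed.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Consider exact demographic parity for two groups, and let $\mathrm{DD}$ be the difference of their selection rates. Suppose a deterministic procedure knows $\eta$ and all $p_{a,y}$, makes at most $n$ fits, and outputs an arbitrary classifier $f$. Then, for some distribution,
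\[
\max\{R(f)-R^\star,\ |\mathrm{DD}(f)|\}\ge12^{-n}/150 .
\]
\end{theorem}

\subsection{Extensions}

\begin{corollary}[Convex criteria and restricted classes]\label{cor}
Theorem~\ref{thm:main}, with $c=1/2$ and the relative error bound, remains true after either or both of the following changes.
\begin{enumerate}
\item The fair set is given by any known closed convex set of moments containing $0$, and $R$ is any known continuous convex function of the moments.
\item On each cell, classifiers are restricted to finite mixtures from a class closed under complements, and a fit maximizes $\ip{\theta_a}{z_a(f)}$ over that class.
\end{enumerate}
\end{corollary}

The first change covers the four-fifths rule and the worst-group error. The second applies in particular to the empirical distribution of $n$ observations. For bilinear parity measures, $O(\log n)$ group-wise cost-sensitive empirical risk minimizations then give a mixture that meets the empirical constraints exactly. Its training error is within $1/n$ of the best such mixture.

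\section{Simultaneous Bisection via Pre-, In-, and Post-processing}\label{sec:alg}

For bilinear measures, a fit on group $a$ is a constant, a rule thresholding $\eta$ at some $\kappa_a\in(0,1)$, or the complement of such a rule. As shown in \cite[Section 5]{ZJCD}, the thresholding rule can be obtained in three ways. One can resample positives and negatives with weights $1-\kappa_a$ and $\kappa_a$, use these weights as costs, or threshold the regression function. Any of the three can serve in the algorithm below.

Let $Z_a$ be the closure of $\{z_a(f):f\text{ a classifier}\}$. It is a compact convex subset of the plane, symmetric about $0$. A fit maximizes one linear function over each $Z_a$. The following geometric fact is the core of Theorem~\ref{thm:main}.

\begin{proposition}[Tracking a planar convex set]\label{prop:track}
Let $Z=-Z\subset\R^2$ be an unknown compact convex set. A query $\theta$ returns a maximizer of $\ip\theta\cdot$ over $Z$. Points $z_0,z_1,\dots$ with $z_0=0$ and $z_{n+1}\in(z_n+Z)/2$ are revealed one at a time, and may depend on earlier answers. There is a deterministic strategy that makes at most $C_0=6\cdot10^6$ queries after each $z_n$ is revealed, and then has
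\[
(z_n+Z)/2\subset Q_n,
\]
where $Q_n$ is the convex hull of all answers so far and their negatives.
\end{proposition}

\medskip
\noindent\textbf{Algorithm (simultaneous bisection).} Let $n_0=\lceil\log_2(1/(2c))\rceil$. For $n\le n_0$, let $f_n$ be the constant $\max\{c,2^{-n-1}\}$. At stage $n=0,1,\dots$, do the following.
\begin{enumerate}
\item In each cell, run the strategy of Proposition~\ref{prop:track} with the point $z_a(f_n)$, obtaining a polygon $Q_{a,n}$. Each fit answers one query in every cell.
\item If $n\ge n_0$, use \eqref{eq:affine} to minimize $R$ over the fair moment vectors in $\prod_aQ_{a,n}$. This is a linear program. Let $g_n$ be a cell-wise mixture of fitted rules and their complements with the optimal moments, and put $f_{n+1}=(f_n+g_n)/2$.
\end{enumerate}
Output $g_n$ at stage $n=n_0+\lceil\log_{4/3}(1/\ep)\rceil$.
\medskip

Step 2 is a restricted master problem in the sense of Dantzig and Wolfe \cite{DW}. Step 1 ensures that it contains the midpoint between $f_n$ and every fair classifier, so each stage removes a fixed fraction of the excess risk. Obtaining linear convergence from an approximation of the feasible set near the iterate is in the spirit of \cite{GH}, where the rate depends on the dimension and the geometry.

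The difficulty is to keep the work per stage bounded. Even for a disc, $Q_n$ can need a number of vertices proportional to $n$, so rebuilding it at each stage would cost order $\log^2(1/\ep)$ fits in total. An amortized bound for each cell would not suffice either, because a different cell could delay each stage.

Our strategy bisects intervals of directions, with the error measure of the sandwich algorithm \cite{Rote}. It keeps adjacent intervals comparable in length by an adaptation of redundant binary counters \cite{CK}. Under this condition, only a few intervals become urgent during any period, however long the period is (Lemma~\ref{lem:window}). The repairs owed to long periods can therefore be spread over many stages (Lemma~\ref{lem:schedule}).

\section{Summary and Discussion}\label{sec:dis}

The explicit solution for one linear constraint extends to the largest gap among any number of groups. Its logarithmic search extends to every system of bilinear constraints that admits a fair constant classifier strictly between $0$ and $1$, and the order $\log(1/\ep)$ is optimal.

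Theorem~\ref{thm:main} counts exact fits, and the linear programs solved between them do grow with $m$ and $K$. Its constant is large and has not been optimized, so the theorem settles the order of the number of fits and is not a claim about practical speed. We have not analyzed inexact learners or generalization error. Multi-class labels, and attribute-blind problems with several constraints, are generally not planar and lie outside the theorem.

\appendix
\section{Proofs}

\textbf{Additional notation and conventions.} In Section~\ref{app:lemmas}, $G:\R\to\R$ is convex. A query at $\lambda\in[0,1]$ returns $G(\lambda)$ and a subgradient, which we record and denote by $G'(\lambda)$. A \emph{partition} is a division of $[0,1]$ into finitely many closed dyadic intervals whose endpoints have been queried. Bisecting an interval costs one query. For $J=[u,v]$ with queried endpoints, let
\[
M(J)=(v-u)\big(G'(v)-G'(u)\big).
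\]
Subgradients are non-decreasing, so
\begin{equation}\label{eq:child}
M(J')\le\frac{|J'|}{|J|}\,M(J)\qquad\text{for }J'\subset J.
\end{equation}

\subsection{Additional Lemmas}\label{app:lemmas}

List the intervals of a partition from left to right as $J_1,J_2,\dots$, and put $d_i=\log_2(|J_{i+1}|/|J_i|)\in\mathbb Z$. Call the partition \emph{right-regular} if all $d_i\le2$ and no run of consecutive entries has the form $2,1,\dots,1,2$. Here and below a string of ones may be empty. Call the partition \emph{regular} if both it and its mirror image are right-regular. In a regular partition, adjacent lengths differ by a factor of at most $4$.

\begin{lemma}[Keeping a partition regular]\label{lem:regular}
Any interval of a regular partition can be bisected, together with at most two others, so that the resulting partition is regular.
\end{lemma}

\begin{proof}
Bisecting $J_i$ replaces $(d_{i-1},d_i)$ by $(d_{i-1}-1,\,0,\,d_i+1)$, with absent entries omitted at the two ends. Call $J_i$ \emph{right-safe} if $d_i,d_{i+1},\dots$ does not begin with $1,\dots,1,2$. Define \emph{left-safe} by reflection.

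Bisecting a right-safe interval preserves right-regularity. Indeed, $d_i\ne2$, so all entries remain at most $2$. A new forbidden run cannot contain the inserted $0$, and cannot end at $d_{i-1}-1\le1$. It would have to start at $d_i+1=2$, and then $d_i,d_{i+1},\dots$ began with $1,\dots,1,2$. By symmetry, bisecting an interval that is safe on both sides preserves regularity.

Suppose $J_i$ is not right-safe, so that $d_i=\dots=d_{j-1}=1$ and $d_j=2$ for some $j\ge i$. Then $J_{j+1}$ is right-safe by regularity. It is left-safe because its first entry in the mirror image is $-2$. Bisect it. The sequence from $i$ now begins with $1,\dots,1,0$, so $J_i$ is right-safe, and $J_1,\dots,J_i$ are unchanged. Do the same on the left if necessary, and then bisect $J_i$.
\end{proof}

\begin{lemma}[Few intervals are urgent]\label{lem:window}
Let $\mathcal P$ be a regular partition and let $0<\zeta<1$. Let $\ell$ and $\Delta$ be known affine functions such that $\sigma=G-\ell$ satisfies $\sigma>0$ and $\Delta\le\sigma$ on $[0,1]$. Put $W=\{\lambda\in[0,1]:\Delta(\lambda)\ge\zeta\sigma(\lambda)\}$. Without new queries, one can list at most $1156/\zeta$ intervals of $\mathcal P$ that include every $J\in\mathcal P$ with
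\[
J\cap W\ne\emptyset\quad\text{and}\quad M(J)>\tfrac14\min_J\sigma .
\]
\end{lemma}

\begin{proof}
The function $\psi=\zeta\sigma-\Delta$ is convex and is known at all endpoints. The set $W=\{\psi\le0\}$ is a closed interval or is empty.

Suppose first that no endpoint lies in $W$, and let $e$ minimize $\psi$ among endpoints. If $\lambda\in W$, an endpoint strictly between $\lambda$ and $e$ would have a smaller value of $\psi$ than $e$, by convexity. So it suffices to list the at most two intervals adjacent to $e$.

Otherwise, the intervals meeting $W$ are exactly those with an endpoint in $W$, and they are consecutive. List the first two and the last two. Each remaining one lies in $W$ together with both its neighbors. List it if $M(J)>\frac14\min_J\Delta$. As $\Delta\le\sigma$, the list contains all required intervals. It remains to count those listed by the last rule.

On $W$ we have $\Delta>0$, and $\chi=\sigma/\Delta$ is continuous with values in $[1,1/\zeta]$. Its sublevel sets $\{\sigma-y\Delta\le0\}$ are intervals. Hence $\chi$ is non-increasing and then non-decreasing, and its total variation is at most $2/\zeta$.

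Let $J=[u,v]$ be one of the intervals being counted, with $h=v-u$ and $\alpha=\min_J\Delta$. By regularity, $J^+=[u-h/4,v+h/4]$ lies in the union of $J$ and its neighbors, and so in $W$. Since $\Delta$ is positive on $J^+$, its slope is at most $4\alpha/h$ in absolute value. Therefore $\Delta\le6\alpha$ on $J^+$. Let $y$ be the minimum of $\chi$ on $J^+$ and $\omega$ its oscillation there. The convex function $\sigma-y\Delta$ takes values in $[0,6\alpha\omega]$ on $J^+$. Its subgradients at $v$ are thus at most $24\alpha\omega/h$, and those at $u$ are at least $-24\alpha\omega/h$. It differs from $G$ by an affine function, so
\[
\alpha/4<M(J)\le48\alpha\omega,\qquad\text{and hence}\qquad\omega>1/192 .
\]
Each $\omega$ is at most the variation of $\chi$ over $J$ and its two neighbors. These oscillations therefore sum to at most $6/\zeta$. The list has at most $4+1152/\zeta\le1156/\zeta$ members.
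\end{proof}

\begin{lemma}[Bounded work at every stage]\label{lem:schedule}
Suppose $|G'|\le2$. Affine functions $\ell_0,\ell_1,\dots$ are revealed one at a time, and $\sigma_n=G-\ell_n$ satisfies $\sigma_0\ge1/2$ and $\sigma_{n+1}\ge\sigma_n/2$ on $[0,1]$. Let $L=48552$. With at most $27L$ queries after each $\ell_n$, one can maintain successively finer partitions $\mathcal P_n$ such that
\begin{equation}\label{eq:inv}
M(J)\le\min_J\sigma_n\qquad\text{for all }J\in\mathcal P_n.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal P_0$ consist of $16$ equal intervals. It is regular, and its members have $M(J)\le1/4\le\min_J\sigma_0/2$. All later bisections use Lemma~\ref{lem:regular}, so all partitions are regular.

\emph{Jobs.} A \emph{block of level} $k\ge0$ is a time interval $[i,j]$ with $j=i+2^k$, where $i$ is a nonnegative multiple of $2^k$. Put $\zeta_k=2^{-k/2}/21$, so that $3\sum_k\zeta_k<1/2$. When $\ell_j$ is revealed, apply Lemma~\ref{lem:window} to each block $[i,j]$ ending at $j$, with
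\[
\mathcal P=\mathcal P_i,\qquad\sigma=\sigma_i,\qquad\Delta=\ell_j-\ell_i=\sigma_i-\sigma_j,\qquad\zeta=\zeta_k .
\]
This gives a list of at most $1156\cdot21\cdot2^{k/2}=L\,2^{k/2-1}$ intervals. The \emph{job} of the block is to cut each listed interval into quarters, skipping cuts that have already been made. Each interval needs at most three applications of Lemma~\ref{lem:regular}, and so at most nine queries.

\emph{Schedule.} The job is carried out during stages $j,\dots,j+2^k-1$. If $k=0$, it is done at stage $j$. If $k\ge1$, it is served at the stages of this period that are odd multiples of $2^{\lfloor k/2\rfloor}$. There are $2^{k-\lfloor k/2\rfloor-1}\ge2^{k/2-1}$ such stages, so treating $L$ intervals at each completes it. Jobs of the same level have disjoint periods. An odd multiple of $2^e$ serves only levels $0$, $2e$ and $2e+1$. Each stage therefore uses at most $27L$ queries. Let $\mathcal P_n$ be the partition at the end of stage $n$.

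\emph{Covering the past by finished jobs.} Fix integers $0\le t<n$. Call a block $[i,j]$ of level $k$ \emph{admissible} if $i\ge t$ and $j+2^k-1\le n$. Its job is then finished by the end of stage $n$. All unit blocks in $[t,n]$ are admissible, so the maximal admissible blocks tile $[t,n]$.

This tiling has at most three blocks of each level. To see this, note that the dyadic parent of a maximal block is not admissible. If the parent starts before $t$, then $t\le i<t+2^k$, which leaves one choice of block. If the parent fails the second condition, then $n+1-3\cdot2^k<j\le n+1-2^k$, which leaves two.

\emph{Proof of \eqref{eq:inv}.} We use induction on $n$. Fix $n\ge1$, $J\in\mathcal P_n$ and $\lambda\in J$. For $i\le n$, let $J^{(i)}$ be the member of $\mathcal P_i$ containing $J$. If $\sigma_0(\lambda)<2\sigma_n(\lambda)$, then
\[
M(J)\le M(J^{(0)})\le\sigma_0(\lambda)/2<\sigma_n(\lambda).
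\]
Otherwise, let $t<n$ be the last time with $\sigma_t(\lambda)\ge2\sigma_n(\lambda)$. Since $\sigma_t\le2\sigma_{t+1}$,
\begin{equation}\label{eq:four}
\sigma_i(\lambda)\le4\sigma_n(\lambda)\qquad\text{for }t\le i\le n.
\end{equation}
Tile $[t,n]$ as above. If every block $[i,j]$ of the tiling had $\sigma_j(\lambda)>(1-\zeta_k)\sigma_i(\lambda)$, where $k$ is its level, we would get
\[
\frac{\sigma_n(\lambda)}{\sigma_t(\lambda)}\ge\prod_{k\ge0}(1-\zeta_k)^3\ge1-3\sum_{k\ge0}\zeta_k>\frac12,
\]
contrary to the choice of $t$. So $\lambda$ belongs to the set $W$ of some admissible block $[i,j]$.

If $J^{(i)}$ was on the list of this block, it has been quartered by stage $n$. Then \eqref{eq:child} and the induction hypothesis give $M(J)\le M(J^{(i)})/4\le\sigma_i(\lambda)/4$. If it was not on the list, Lemma~\ref{lem:window} gives $M(J)\le M(J^{(i)})\le\sigma_i(\lambda)/4$. In both cases \eqref{eq:four} yields $M(J)\le\sigma_n(\lambda)$.
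\end{proof}

\subsection{Proofs of Results from Section~\ref{sec:main}}

\subsubsection{Proof of Theorem~\ref{thm:form}}

\emph{One cell.} Where $w=0$, the choice $I(\eta>1/2)$ minimizes the risk and does not affect $r_a$. Elsewhere, write $u=f$ if $w>0$ and $u=1-f$ if $w<0$. Then
\[
r_a(f)=\underline r_a+\int u\,d\nu_a,\qquad\E[(2\eta-1)f;\cU_a]=\text{const}+\int\beta u\,d\nu_a,
\]
and $\int|\beta|\,d\nu_a\le1$. Fix $\rho\in[\underline r_a,\overline r_a]$ and let $t=q_a(\rho)$. We have $\nu_a(\beta>t)\le\rho-\underline r_a\le\nu_a(\beta\ge t)$. So $u_{a,\rho}$ takes values in $[0,1]$ and has integral $\rho-\underline r_a$.

Among all $u$ with this integral, $u_{a,\rho}$ maximizes $\int\beta u\,d\nu_a$. For finite $t$ this follows from $(\beta-t)(u_{a,\rho}-u)\ge0$. For infinite $t$, the value $\rho$ is an endpoint of its range and $u$ is determined $\nu_a$-almost everywhere. The function $q_a(\underline r_a+\cdot)$ is the decreasing rearrangement of $\beta$ under $\nu_a$, so the maximum equals
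\[
V_a(\rho)=\int_{\underline r_a}^{\rho}q_a(y)\,dy .
\]
We have $q_a\ge0$ to the left of $\rho_a^0$ and $q_a\le0$ to the right. Thus $V_a$ is concave and is largest at $\rho^0_a$.

\emph{The window.} The interval $[\gamma,\gamma+\delta]$ meets every range $[\underline r_a,\overline r_a]$ exactly when $\gamma\in[\gamma_-,\gamma_+]$. For such $\gamma$, the best choice in cell $a$ is the point of the window nearest to $\rho^0_a$. Its value is $V_a(\gamma+\delta)$ if $\gamma+\delta<\rho_a^0$, is $V_a(\gamma)$ if $\gamma>\rho^0_a$, and is $V_a(\rho^0_a)$ otherwise. This is an absolutely continuous function of $\gamma$, whose derivative is almost everywhere the $a$-th summand of $S_\delta$. The sum over cells thus has derivative $S_\delta$, which is positive before $\gamma(\delta)$ and nonpositive after it. So $\gamma(\delta)$ is optimal.

\emph{Nestedness.} Let $\delta'=\delta+d$ with $d>0$. Then $\gamma_-$ decreases by $d$ and $\gamma_+$ is unchanged. As each $q_a$ is non-increasing,
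\[
S_{\delta'}(\gamma)\le S_\delta(\gamma)\le S_{\delta'}(\gamma-d)
\]
on the domain of $S_\delta$. Hence $\gamma(\delta)-d\le\gamma(\delta')\le\gamma(\delta)$, and the window for $\delta'$ contains the window for $\delta$. It follows that $\rho_a(\delta)$ is monotone in $\delta$.

Finally, $u_{a,\rho}$ is pointwise non-decreasing in $\rho$. Indeed, when $\rho$ increases, either the threshold decreases, or it stays fixed and the weight on ties does not decrease. So $f^\star_\delta$ is pointwise monotone in $\delta$.\qed

\subsubsection{Proof of Theorem~\ref{thm:only}}

Sufficiency follows from Theorem~\ref{thm:form}. For necessity, take $v$ with $N(v)=1$ and a subgradient $\xi$ of $N$ at $v$. Then $\ip\xi v=1$, $\ip\xi\cdot\le N$ and $\sum_a\xi_a=0$. Take any positive group probabilities $p$, and put
\[
y_a=\tfrac12+\epsilon(v_a+\xi_a/p_a),
\]
with $\epsilon>0$ so small that $y$ and $\frac12+\epsilon v$ lie in $[0,1]^m$. Let $X$ be uniform on $[0,1]$ and independent of $A$, and let $\eta(x,a)=(1+y_a-x)/2$.

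Among classifiers with rates $r$, the rule $I(x<r_a)$ is the unique best one up to null sets. Its risk is a constant plus $\frac12\sum_ap_a(r_a-y_a)^2$. The optimal rates $r(\delta)$ are therefore unique, and
\[
r_a(0)=\tfrac12+\epsilon\ip pv,\qquad r_a(\epsilon)=\tfrac12+\epsilon v_a,\qquad r_a(\delta)=y_a\ \text{ for large }\delta.
\]
The middle formula holds because every $r$ with $N(r)\le\epsilon$ satisfies the first-order condition
\[
\sum_ap_a\big(y_a-r_a(\epsilon)\big)\big(r_a-r_a(\epsilon)\big)=\epsilon\big(\ip\xi r-\epsilon\big)\le0.
\]

Nestedness forces $r_a(\epsilon)$ to lie between $r_a(0)$ and $y_a$, since otherwise a set of $x$ of positive measure changes its decision twice. Thus $\xi_a(v_a-\ip pv)\ge0$. As $p$ varies, $\ip pv$ covers $(\min v,\max v)$. So $\xi_a>0$ implies $v_a=\max v$, and $\xi_a<0$ implies $v_a=\min v$.

Let $N_0(v)=\max v-\min v$ and $\kappa=\sum_a\max(\xi_a,0)$. We have shown that $N(v)=\kappa N_0(v)$ and that $\xi/\kappa$ is a subgradient of $N_0$ at $v$. By homogeneity, $\nabla\log N=\nabla\log N_0$ wherever both gradients exist. On the open set of nonconstant vectors, $\log(N/N_0)$ is therefore locally Lipschitz with gradient zero almost everywhere. This set is connected for $m\ge3$, so $N/N_0$ is constant.\qed

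\subsubsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

We analyze the algorithm of Section~\ref{sec:alg} using Proposition~\ref{prop:track}, which is proved in Section~\ref{app:track}. We have $f_0=1/2$, so $z_a(f_0)=0$. At every stage, $f_{n+1}$ is the average of $f_n$ and a classifier. For $n<n_0$, that classifier is the constant $2f_{n+1}-f_n\in[0,1]$. So the proposition applies in every cell, and each stage uses at most $C_0$ fits.

The classifier $f_{n_0}=c$ is fair. Suppose that $n\ge n_0$ and $f_n$ is fair. For any fair $f$, the midpoint $(f_n+f)/2$ is fair, and its moments lie in $(z_a(f_n)+Z_a)/2\subset Q_{a,n}$. The linear program is therefore feasible, with value at most $(R(f_n)+R(f))/2$.

Every vertex of $Q_{a,n}$ is the moment of a fitted rule or of its complement. By Carath\'eodory's theorem, an optimal point is realized by a classifier $g_n$ that mixes at most three of these on each cell. By \eqref{eq:affine}, $g_n$ is fair, and hence so is $f_{n+1}$. Taking the infimum over $f$ gives
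\[
R(g_n)-R^\star\le\tfrac12\big(R(f_n)-R^\star\big),\qquad R(f_{n+1})-R^\star\le\tfrac34\big(R(f_n)-R^\star\big).
\]
The output thus has the stated accuracy. The number of stages is $1+n_0+\lceil\log_{4/3}(1/\ep)\rceil$. Since $c\le1/2$, this is at most a universal multiple of $\log(1/(c\ep))$.

The argument uses only that the fair set is closed and convex in the moments, that $R$ is continuous and convex in them, and that each $Z_a$ is compact, convex and symmetric with a fit maximizing over it. These properties hold in Corollary~\ref{cor}, where Step 2 becomes a convex program. The classifier $1/2$ is available there as the average of a rule and its complement.\qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let $p_0=p_1=1/2$, $X\in[0,1]$ and $\eta(x,a)=x$. In group $0$, let $X$ be $0$ or $1$ with equal probability. In group $1$, the law $\mu$ of $X$ will be supported on $[1/4,3/4]$ with mean $1/2$. This fixes all $p_{a,y}$. A fit with direction $(\theta',\theta'')$ returns $I(\theta'+\theta''x>0)$. On an interval avoiding the root $-\theta'/\theta''$, this rule is constant. Mass placed in such an interval affects the moments only through its total and its mean.

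We build $\mu$ in response to the fits. After $i$ fits, mass $\pi=3^{-i}$ is still unassigned. It is committed to lie in $J_i=[x-h,x+h]$, where $h=4^{-i-1}$, and to have mean $x$. The assigned mass is split equally between the two sides of $J_i$. Initially $x=1/2$.

If the next root is at most $x$, or if $\theta''=0$, assign mass $\pi/3$ to each of $x-h$ and $x+2h/3$. Let $J_{i+1}$ have center $x+h/3$ and half-width $h/4$. Otherwise make the mirror-image choice. The mean is preserved, and $J_{i+1}\subset J_i$ avoids the root and lies strictly between the new atoms. The answer to this fit, and to all earlier ones, is therefore unaffected by later choices.

We may assume that exactly $n$ fits are made. Let $x,h,\pi$ be the final values, and let $f$ be the output. If $f(x,1)\ge1/2$, assign masses $\pi/5$, $\pi/5$ and $3\pi/5$ to $x-h$, $x$ and $x+h/3$. Otherwise use the mirror image. The median of $\mu$ is $\kappa=x+h/3$ in the first case and $\kappa=x-h/3$ in the second.

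Write $\E_a$ for expectation given $A=a$, so that $\mathrm{DD}(f)=\E_1f-\E_0f$. With $t=\kappa-1/2\in[-1/4,1/4]$,
\[
R(f)+t\,\mathrm{DD}(f)=\text{const}-\E_1[(X-\kappa)f]-\E_0[(X-1+\kappa)f].
\]
Let $f^\star$ accept the top half of each group, randomizing at $\kappa$ in group $1$. It minimizes the right-hand side pointwise and has $\mathrm{DD}(f^\star)=0$, so $R(f^\star)=R^\star$. By construction $|f(x,1)-f^\star(x,1)|\ge1/2$. The atom at $x$ alone gives
\[
R(f)-R^\star+t\,\mathrm{DD}(f)\ge\frac\pi5\cdot\frac h3\cdot\frac12=\frac{12^{-n}}{120}.
\]
The left-hand side is at most $\frac54\max\{R(f)-R^\star,|\mathrm{DD}(f)|\}$.\qed

\subsection{Proof of Proposition~\ref{prop:track} from Section~\ref{sec:alg}}\label{app:track}

Let $H(\theta)=\max_{z\in Z}\ip\theta z$.

\emph{Normalization.} Query $(1,0)$, and call the answer $y=(y_1,y_2)$. If $y_1=0$, then $Z$ lies on the vertical axis, and the query $(0,1)$ gives $Q_0=Z$. Otherwise query $y^\perp=(-y_2,y_1)$. If $H(y^\perp)=0$, then $Z=[-y,y]=Q_0$. In these two cases no further queries are needed.

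In the remaining case, use as linear coordinates the first coordinate divided by $y_1$, and $\ip{y^\perp}\cdot/H(y^\perp)$. The claim is invariant under this change. Now $Z\subset[-1,1]^2$, and $Z$ contains $\pm(1,0)$ and $\pm(b,1)$ for some $|b|\le1$. Hence, for $\theta=(\theta',\theta'')$ on the boundary of $[-1,1]^2$,
\[
H(\theta)\ge\max\{|\theta'|,\ |\theta''|-|\theta'|\}\ge\tfrac12 .
\]

\emph{Tracking.} Parametrize a side of this square affinely as $\theta(\lambda)$, $\lambda\in[0,1]$. Put $G(\lambda)=H(\theta(\lambda))$ and $\ell_n(\lambda)=\ip{\theta(\lambda)}{z_n}$. An answer $z$ to the query $\theta(\lambda)$ gives the supporting line $\ip{\theta(\cdot)}z$ of $G$ at $\lambda$, whose slope lies in $[-2,2]$. We have $\sigma_0=G\ge1/2$. Also, $z_{n+1}\in(z_n+Z)/2$ gives $\ell_{n+1}\le(\ell_n+G)/2$, that is, $\sigma_{n+1}\ge\sigma_n/2$. Run the strategy of Lemma~\ref{lem:schedule} on each of the four sides. A stage uses at most $2+108L<C_0$ queries.

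Let $\lambda\in J=[u,v]\in\mathcal P_n$, and let $z$ be the answer at the endpoint $e$ of $J$ nearest to $\lambda$. By convexity and \eqref{eq:inv},
\[
G(\lambda)-\ip{\theta(\lambda)}z\le|\lambda-e|\big(G'(v)-G'(u)\big)\le M(J)/2\le\sigma_n(\lambda)/2 .
\]
So $\max_{z\in Q_n}\ip\theta z\ge\big(H(\theta)+\ip\theta{z_n}\big)/2$ for every $\theta$ on the boundary of the square, and by homogeneity for every $\theta$. The right-hand side is the support function of $(z_n+Z)/2$. Since $Q_n$ is compact and convex, it contains that set.\qed

\end{document}
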